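# Convergence theorems for recurrent iterations of a pair of nonexpansive mappings without common fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Das–Debata iteration of two nonexpansive mappings which need not have a common fixed point. Suppose that the space is uniformly convex, that the outer coefficients stay away from 1, and that the sequence of coefficients is uniformly recurrent. The last condition holds for almost periodic sequences, i.i.d. sequences and irreducible finite Markov chains. We prove that the difference of two bounded orbits converges weakly, almost surely if the coefficients are random. On a bounded domain, the iterates are therefore weakly asymptotic to an almost periodic orbit in the almost periodic case, and almost surely to a random translate of a stationary orbit in the i.i.d. case. The results extend to uniformly strongly nonexpansive families which depend continuously on a parameter, uniformly on bounded sets. For these families, neither boundedness nor uniform recurrence can be omitted. Under compactness and recurrence, the difference converges strongly in strictly convex spaces.

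## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Recall that $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$, and write $F(T)$ for its fixed point set. Das and Debata [5] associated with two mappings $S,T$ of $C$ into itself the scheme
$$x_1\in C,\qquad x_{n+1}=\alpha_nS[\beta_nTx_n+(1-\beta_n)x_n]+(1-\alpha_n)x_n, \tag{1.1}$$
where $\alpha_n,\beta_n\in[0,1]$. For $S=T$ this is the scheme of Ishikawa [12].

Takahashi and Tamura [20] treated nonexpansive $S,T$ with $F(S)\cap F(T)\neq\emptyset$ and $\alpha_n,\beta_n\in[a,b]\subset(0,1)$. They proved that $\{x_n\}$ converges weakly to a common fixed point if $E$ is uniformly convex and has Opial's property or a Fréchet differentiable norm. They obtained strong convergence if $E$ is strictly convex and $S(C)\cup T(C)$ is relatively compact. The differentiable case rests on a lemma of Reich [18]. In arguments of that type, differentiability can be relaxed to the Kadec–Klee property of $E^*$; see [7].

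These proofs start from a common fixed point. In image recovery [14], however, the mappings represent constraints which may be inconsistent, and then one wants to know what the iterates do. For periodic coefficients the question reduces to the powers of one mapping, as for the limit cycles of Gubin, Polyak and Raik [8]. For almost periodic contractive processes there is a classical existence theory for almost periodic orbits; see Ishii [11] and Levitan and Zhikov [15]. For random averaged mappings, almost sure convergence was studied in [9, 16] when a common fixed point exists. Without one, Hermer, Luke and Sturm [10, Theorem 2.9] proved the following: for i.i.d. uniformly averaged mappings of a Euclidean space, the laws of the iterates converge, provided that an invariant probability measure exists.

In this paper we prove a pathwise convergence theorem which requires neither a common fixed point nor compactness. The quantity that converges is the difference of two orbits. For (1.1), our main result (Theorem 3.2) says the following:

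*Let $E$ be uniformly convex, let $S,T$ be nonexpansive, let $\alpha_n\le b<1$, and let $\{(\alpha_n,\beta_n)\}$ be a deterministic or random sequence which is uniformly recurrent in the sense of Section 2. Let $\{x_n\}$ and $\{y_n\}$ be given by (1.1) from two initial points. Then, almost surely, if $\{x_n\}$ is bounded, the whole sequence $\{x_n-y_n\}$ converges weakly.*

If $y_1$ is a common fixed point, the conclusion is the weak convergence of $\{x_n\}$. The idea of the proof is that, by recurrence, a late difference $x_n-y_n$ can be carried almost unchanged through the *first* steps of the iteration. In an ultrapower it becomes the difference of two exactly parallel orbits, and such pairs take over the role of fixed points.

In Section 3 we prove this theorem for a class of strongly nonexpansive families. We then identify the limiting motion for almost periodic and for stationary coefficients, and extend the convergence of laws in [10] to such families in uniformly convex spaces, in the sense of finite-dimensional distributions. In Section 4 we treat the compact case in strictly convex spaces. An example in $\mathbb R^3$ shows that the condition $\alpha_n,\beta_n\in[a,b]$ alone no longer suffices when there is no common fixed point.

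## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and put $C_R=\{x\in C:\|x\|\le R\}$. The modulus of convexity of $E$ is denoted by $\delta$. Thus $\|x\|,\|y\|\le r$ and $\|x-y\|\ge\varepsilon>0$ imply $\|(x+y)/2\|\le r(1-\delta(\varepsilon/r))$. A uniformly convex space is reflexive, and its ultrapowers are uniformly convex. In such a space Browder's demiclosedness principle [2] holds: if $T$ is nonexpansive on $C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to y$, then $x-Tx=y$.

We use three known lemmas. The uniformly convex case of the first is in Schu [19]. The other case follows by passing to convergent subsequences.

**Lemma 2.1.** *Let $0<t<1$, let $\{r_j\}$ be bounded, and let $d_j,e_j\in E$ satisfy $\|d_j\|,\|e_j\|\le r_j$ and $r_j-\|td_j+(1-t)e_j\|\to0$. Suppose that $E$ is uniformly convex, or that $E$ is strictly convex and $\{d_j\},\{e_j\}$ are relatively compact. Then $d_j-e_j\to0$.*

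**Lemma 2.2** (asymptotic centers; see Edelstein [6]). *Let $E$ be uniformly convex and let $B_1\supset B_2\supset\cdots$ be nonempty bounded subsets of $E$. Put $r(y)=\lim_k\sup_{x\in B_k}\|x-y\|$ and $\rho=\inf_C r$. Then $r$ has a unique minimizer on $C$. For each $\varepsilon>0$ there is $\eta>0$, depending only on $E$, $\varepsilon$ and $\rho$, such that $\{y\in C:r(y)<\rho+\eta\}$ has diameter at most $\varepsilon$.*

**Lemma 2.3** (Blackwell and Dubins [1]). *Let the $\sigma$-fields $\mathcal F_n$ increase and generate $\mathcal F_\infty$. If uniformly bounded random variables $Y_n$ converge almost surely to $Y$, then $\mathbb E(Y_n\mid\mathcal F_n)\to\mathbb E(Y\mid\mathcal F_\infty)$ almost surely.*

An *orbit* of a sequence of mappings $\{T_n\}$ is a sequence with $x_{n+1}=T_nx_n$ for all $n\ge1$. The next lemma is a form of the argument of Reich [18] and Bruck [3], expressed through the almost-orbits of Miyadera and Kobayasi [17].

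**Lemma 2.4.** *Let $D$ be a convex subset of a uniformly convex Banach space, or a compact convex subset of a strictly convex Banach space. Let $T_1,T_2,\dots$ be nonexpansive mappings of $D$ into itself. If $\{x_n^i\}$, $\{y_n^i\}$ are orbits and $t_i\in\mathbb R$ for $0\le i\le k$, then*
$$\lim_{n\to\infty}\Big\|\sum_{i=0}^kt_i(x_n^i-y_n^i)\Big\|$$
*exists.*

*Proof.* Put $T_{m,n}=T_{n-1}\cdots T_m$ for $n>m$ and $T_{m,m}=I$. Call $\{p_n\}\subset D$ an almost-orbit if $\sup_{n\ge m}\|p_n-T_{m,n}p_m\|\to0$ as $m\to\infty$. For two almost-orbits we have
$$\sup_{n\ge m}\|p_n-q_n\|\le\|p_m-q_m\|+o(1),$$
so $\|p_n-q_n\|$ converges.

We claim that $s_n=tp_n+(1-t)q_n$ is an almost-orbit for $0<t<1$. Choose any integers $n(m)\ge m$, and put $V_m=T_{m,n(m)}$ and
$$d_m=\frac{V_ms_m-V_mq_m}{t},\qquad e_m=\frac{V_mp_m-V_ms_m}{1-t}.$$
Both vectors have norm at most $\|p_m-q_m\|$, and
$$td_m+(1-t)e_m=V_mp_m-V_mq_m=p_{n(m)}-q_{n(m)}+o(1).$$
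By Lemma 2.1,
$$V_ms_m-tV_mp_m-(1-t)V_mq_m=t(1-t)(d_m-e_m)\to0.$$
Hence $V_ms_m-s_{n(m)}\to0$, which proves the claim.

After exchanging $x^i$ and $y^i$ where necessary and normalizing, we may assume $t_i\ge0$ and $\sum t_i=1$. Then $\sum t_ix_n^i$ and $\sum t_iy_n^i$ are almost-orbits, so their distance converges. $\square$

The following criterion takes the place of Opial's argument. The first step of its proof is Kakutani's halving argument [13].

**Lemma 2.5.** *Let $\{u_n\}$ be a bounded sequence in a uniformly convex Banach space $E$. Suppose that*
$$\lim_{n\to\infty}\ \lim_{n_1\to\mathcal U_1}\cdots\lim_{n_k\to\mathcal U_k}\Big\|t_0u_n+\sum_{i=1}^kt_iu_{n_i}\Big\| \tag{2.1}$$
*exists for all $k\ge0$, all real $t_0,\dots,t_k$ and all free ultrafilters $\mathcal U_1,\dots,\mathcal U_k$ on $\mathbb N$. Then $\{u_n\}$ converges weakly.*

*Proof.* Let $v$ and $w$ be the weak limits of $\{u_n\}$ along free ultrafilters $\mathcal V$ and $\mathcal W$. It suffices to show that $v=w$. Put
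$$\gamma_N(\mathcal V)=\lim_{n_1\to\mathcal V}\cdots\lim_{n_N\to\mathcal V}\Big\|\frac1N\sum_{i=1}^N(u_{n_i}-v)\Big\|,$$
and define $\gamma_N(\mathcal W)$ in the same way with $w$.

In the expression for $\gamma_{2N}(\mathcal V)$, let $A$ and $B$ be the means of the first and of the last $N$ terms. The iterated limits of $\|A\|$ and $\|B\|$ equal $\gamma_N(\mathcal V)$. That of $\|A-B\|$ is at least $\gamma_N(\mathcal V)$, because $B$ tends weakly to $0$ in the inner limits. Uniform convexity gives $\gamma_{2N}(\mathcal V)\le(1-\delta(1/2))\gamma_N(\mathcal V)$. Hence $\gamma_N(\mathcal V)$, and likewise $\gamma_N(\mathcal W)$, tends to $0$ along the powers of $2$.

Next, the limit (2.1) still exists if a vector $sv+s'w$ is added inside the norm. Indeed, replace $v$ and $w$ by means of $N$ further terms each, with limits along $\mathcal V$ and $\mathcal W$. The resulting function of $n$ converges by hypothesis. It differs from the original one by at most $|s|\gamma_N(\mathcal V)+|s'|\gamma_N(\mathcal W)$, uniformly in $n$.

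Now fix $N$. For $0\le k\le N$ and $x\in E$ put
$$\psi_k(x)=\lim_{n_1\to\mathcal W}\cdots\lim_{n_k\to\mathcal W}\Big\|x+v-w+\frac1N\sum_{i=1}^k(u_{n_i}-v)\Big\|.$$
This function is convex and continuous, hence weakly lower semicontinuous. We have just seen that $\psi_k((u_n-v)/N)$ converges as $n\to\infty$. Therefore, for $k<N$,
$$\psi_{k+1}(0)=\lim_{n\to\mathcal W}\psi_k\Big(\frac{u_n-v}N\Big)=\lim_{n\to\mathcal V}\psi_k\Big(\frac{u_n-v}N\Big)\ge\psi_k(0).$$
Thus $\|v-w\|=\psi_0(0)\le\psi_N(0)=\gamma_N(\mathcal W)$ for every $N$, and so $v=w$. $\square$

We shall regard (1.1) as a special case of
$$x_{n+1}=U_{\lambda_n}x_n, \tag{2.2}$$
where the $\lambda_n$ belong to a separable metric space $\Lambda$. A family $\{U_\lambda:\lambda\in\Lambda\}$ of nonexpansive mappings of $C$ into itself is called *admissible* if it satisfies the following two conditions.

**(A1)** If $\mu_j\to\mu$ in $\Lambda$, then $U_{\mu_j}\to U_\mu$ uniformly on bounded subsets of $C$.

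**(A2)** If $\mu_j\in\Lambda$, $p_j,q_j\in C$, $\{p_j-q_j\}$ is bounded and $\|p_j-q_j\|-\|U_{\mu_j}p_j-U_{\mu_j}q_j\|\to0$, then $(p_j-q_j)-(U_{\mu_j}p_j-U_{\mu_j}q_j)\to0$.

Condition (A2) is the strong nonexpansiveness of Bruck and Reich [4], uniformly in $\lambda$. In a Hilbert space it holds if every $U_\lambda$ is a product of at most two firmly nonexpansive mappings, such as metric projections, because then
$$\|(p-q)-(U_\lambda p-U_\lambda q)\|^2\le2\big(\|p-q\|^2-\|U_\lambda p-U_\lambda q\|^2\big).$$
Condition (A1) is automatic if $\Lambda$ is countable and discrete.

Every countable subset of $C$ lies in a separable closed convex subset of $C$ which is invariant under an admissible family. To obtain one, close the set under rational convex combinations and under $U_\lambda$ for $\lambda$ in a countable dense subset of $\Lambda$, and take the closure. So we may assume separability when studying a given orbit.

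**Lemma 2.6.** *Suppose that $E$ is uniformly convex, or that $E$ is strictly convex and $C$ is compact. Let $S,T:C\to C$ be nonexpansive and let $0<b<1$. Then the mappings*
$$U_{(\alpha,\beta)}x=\alpha S[\beta Tx+(1-\beta)x]+(1-\alpha)x,\qquad(\alpha,\beta)\in[0,b]\times[0,1],$$
*form an admissible family.*

*Proof.* Condition (A1) holds because $S$ and $T$ are nonexpansive, and hence bounded on bounded sets. We can write $U_\lambda=(1-b)I+bV_\lambda$, where $V_\lambda:C\to C$ is the nonexpansive mapping given by the same formula with $\alpha/b$ in place of $\alpha$. Then (A2) follows from Lemma 2.1 with $t=1-b$, $d_j=p_j-q_j$ and $e_j=V_{\mu_j}p_j-V_{\mu_j}q_j$. $\square$

Finally, let $\{\lambda_n\}$ be a sequence of $\Lambda$-valued random variables on $(\Omega,\mathcal F,\mathbb P)$. Deterministic sequences are included. Put
$$\lambda[n,m]=(\lambda_n,\dots,\lambda_{n+m-1}),\qquad\mathcal F_n=\sigma(\lambda_1,\dots,\lambda_{n-1}).$$
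We call $\{\lambda_n\}$ *uniformly recurrent* if, for every $m$ and every open $G\subset\Lambda^m$ with $\mathbb P(\lambda[1,m]\in G)>0$, there are an integer $L\ge0$ and a number $c>0$ such that
$$\mathbb P\big(\lambda[n+l,m]\in G\text{ for some }0\le l\le L\ \big|\ \mathcal F_n\big)\ge c\quad\text{a.s. for all }n. \tag{2.3}$$
For a deterministic sequence this is the usual notion: each initial block reappears approximately, with bounded gaps.

An i.i.d. sequence satisfies (2.3) with $L=0$. Irreducible finite Markov chains, with any initial law, and concatenations of i.i.d. blocks of fixed length are also uniformly recurrent. Stationarity is not needed. For example, it suffices that the conditional law of each $\lambda_n$ given $\mathcal F_n$ dominate a fixed positive measure of full support.

## 3. Weak convergence theorems

**Throughout this section, unless stated otherwise, $E$ is uniformly convex and $\{U_\lambda\}$ is an admissible family on $C$.** For two orbits $\{x_n\},\{y_n\}$ of (2.2) we write $u_n=x_n-y_n$. The sequence $\{\|u_n\|\}$ is nonincreasing, so (A2) gives $u_{n+1}-u_n\to0$. Hence, for every $k$,
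$$\varepsilon_n(k):=\max_{0\le i\le k}\|u_{n+i}-u_n\|\to0\qquad(n\to\infty). \tag{3.1}$$

For $\tau\in\Lambda^m$ put $U_\tau^0=I$ and $U_\tau^i=U_{\tau_i}\cdots U_{\tau_1}$ for $1\le i\le m$. For nonempty $G\subset\Lambda^m$, $R$ with $C_R\ne\emptyset$, and $u\in E$, define
$$D_R(G,u)=\inf\Big\{\max_{0\le i\le m}\|U_\tau^ip-U_\tau^iq-u\|:\ \tau\in G,\ p,q\in C_R\Big\}.$$
This is a $1$-Lipschitz function of $u$. It is small when some pair of points keeps a difference close to $u$ along some block in $G$. Taking $p=x_{n+l}$ and $q=y_{n+l}$, we see that
$$D_R(G,u_n)\le\varepsilon_n(L+m) \tag{3.2}$$
whenever there is $l\in\{0,\dots,L\}$ with $\lambda[n+l,m]\in G$ and $x_{n+l},y_{n+l}\in C_R$. We fix a countable base of each $\Lambda^m$ and call its members *basic* sets.

Our weak convergence theorems all come from the following deterministic statement.

**Theorem 3.1.** *Let $\{\lambda_n\}$ be any sequence in $\Lambda$, let $\{x_n\},\{y_n\}$ be orbits of (2.2), and let $n_j\to\infty$. Suppose that there is $R$ such that*
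$$\lim_{j\to\infty}D_R(G,u_{n_j})=0$$
*for every $m$ and every basic set $G$ containing $\lambda[1,m]$. Then $\{u_{n_j}\}$ converges weakly.*

*Proof.* Put $W_0=I$ and $W_i=U_{\lambda_i}\cdots U_{\lambda_1}$. Given $m$ and $\varepsilon>0$, (A1) and nonexpansiveness provide a basic set $G\ni\lambda[1,m]$ such that $\|U^i_\tau p-W_ip\|\le\varepsilon$ for all $\tau\in G$, $p\in C_R$ and $i\le m$. Then
$$D_R(\{\lambda[1,m]\},u)\le D_R(G,u)+2\varepsilon.$$
Consequently $D_R(\{\lambda[1,m]\},u_{n_j})\to0$ for each $m$. Letting $m$ tend to infinity slowly enough with $j$, we obtain $p_j,q_j\in C_R$ such that
$$\lim_{j\to\infty}\|W_mp_j-W_mq_j-u_{n_j}\|=0\qquad\text{for every }m\ge0. \tag{3.3}$$

We check the hypothesis of Lemma 2.5 for the sequence $w_j=u_{n_j}$. The case $k=0$ is clear. Given free ultrafilters $\mathcal U_1,\dots,\mathcal U_k$, let $\mathcal U$ be their product on $\mathbb N^k$. The limit along $\mathcal U$ is the iterated limit, and each coordinate $j_i$ tends to infinity along $\mathcal U$.

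Let $\tilde E$ be the ultrapower of $E$ along $\mathcal U$, and let $\tilde C$ be the convex set of classes of bounded families in $C$. The mappings $U_{\lambda_n}$ act coordinatewise as nonexpansive mappings of $\tilde C$ into itself. For $1\le i\le k$, let $\tilde p^i,\tilde q^i,\tilde w^i$ be the classes of the families which take the values $p_{j_i},q_{j_i},w_{j_i}$ at $(j_1,\dots,j_k)$. By (3.3), the orbits starting at $\tilde p^i$ and $\tilde q^i$ have the constant difference $\tilde w^i$.

Regarded as constant families, $\{x_n\}$ and $\{y_n\}$ are also orbits in $\tilde C$. So Lemma 2.4 shows that
$$\Big\|t_0u_n+\sum_{i=1}^kt_i\tilde w^i\Big\|_{\tilde E}=\lim_{j_1\to\mathcal U_1}\cdots\lim_{j_k\to\mathcal U_k}\Big\|t_0u_n+\sum_{i=1}^kt_iw_{j_i}\Big\|$$
converges as $n\to\infty$, and in particular along $n=n_j$. Lemma 2.5 completes the proof. $\square$

We can now prove the main theorem.

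**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space, let $\{U_\lambda\}$ be an admissible family on $C$, and let $\{\lambda_n\}$ be uniformly recurrent. Let $\{x_n\},\{y_n\}$ be the orbits of (2.2) starting at $x_1,y_1\in C$. Then, almost surely on the event that $\{x_n\}$ is bounded, $\{x_n-y_n\}$ converges weakly. If $C$ is separable, one exceptional null set serves for all $x_1,y_1$.*

*Proof.* For an integer $R\ge\max\{\|x_1\|,\|y_1\|\}$, let $\Omega_R$ be the event that $x_n,y_n\in C_R$ for all $n$. Since $\{u_n\}$ is bounded, the union of these events is the event that $\{x_n\}$ is bounded.

Fix $R$ and a basic set $G\subset\Lambda^m$ with $\mathbb P(\lambda[1,m]\in G)>0$. Take $L$ and $c$ from (2.3), and denote the event in (2.3) by $A_n$. Put
$$Y_n=\min\{1,\varepsilon_n(L+m)\}+\mathbf 1_{\Omega\setminus\Omega_R}.$$
By (3.2),
$$\min\{1,D_R(G,u_n)\}\,\mathbf 1_{A_n}\le Y_n.$$
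The vector $u_n$ is a continuous function of $\lambda_1,\dots,\lambda_{n-1}$, so $D_R(G,u_n)$ is $\mathcal F_n$-measurable. Taking conditional expectations gives
$$c\,\min\{1,D_R(G,u_n)\}\le\mathbb E(Y_n\mid\mathcal F_n).$$
By (3.1) and Lemma 2.3, the right-hand side converges almost surely to $\mathbf 1_{\Omega\setminus\Omega_R}$. Hence $D_R(G,u_n)\to0$ almost surely on $\Omega_R$.

There are only countably many pairs $(R,G)$. Moreover, almost surely, for every $m$ the block $\lambda[1,m]$ belongs to no basic set $G$ with $\mathbb P(\lambda[1,m]\in G)=0$. So, for almost every outcome in $\Omega_R$, Theorem 3.1 applies with $n_j=j$.

If $C$ is separable, apply this to all pairs of initial points from a countable dense set. Either all orbits are bounded or none is. Changing the initial points to $x_1',y_1'$ changes every $u_n$ by at most $\|x_1-x_1'\|+\|y_1-y_1'\|$. In a reflexive space, a uniform limit of weakly convergent sequences converges weakly, and the last assertion follows. $\square$

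The next lemma identifies the limit.

**Lemma 3.3.** *Suppose that $n_j\to\infty$, $u_{n_j}\rightharpoonup v$, $\lambda_{n_j}\to\lambda$ and $y_{n_j}\to z$. Then $z+v\in C$ and $U_\lambda(z+v)=U_\lambda z+v$.*

*Proof.* We have $x_{n_j}\rightharpoonup z+v$, so $z+v\in C$. By (A1) and (3.1),
$$(I-U_\lambda)x_{n_j}-(I-U_\lambda)y_{n_j}=u_{n_j}-u_{n_j+1}+o(1)\to0.$$
Thus $(I-U_\lambda)x_{n_j}\to(I-U_\lambda)z$, and demiclosedness gives $(I-U_\lambda)(z+v)=(I-U_\lambda)z$. $\square$

We first apply these results to deterministic coefficients. The existence part of the following theorem belongs to the classical theory [11, 15], and we claim no novelty for it.

**Theorem 3.4.** *Let $\theta$ be a minimal homeomorphism of a compact metric space $(X,d)$, let $f:X\to\Lambda$ be continuous, and let $\lambda_n=f(\theta^n\sigma_0)$ for some $\sigma_0\in X$. If $\{x_n\}$ is a bounded orbit of (2.2), then there is a continuous mapping $\xi:X\to C$ such that*
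$$\xi(\theta\sigma)=U_{f(\sigma)}\xi(\sigma)\qquad(\sigma\in X) \tag{3.4}$$
*and $x_n-\xi(\theta^n\sigma_0)\rightharpoonup0$.*

*Proof.* By minimality and compactness, every forward and every backward orbit of $\theta$ is dense. For $\sigma\in X$ and $y\in C$ put
$$r_\sigma(y)=\lim_{k\to\infty}\sup\{\|x_n-y\|:n\ge k,\ d(\theta^n\sigma_0,\sigma)<1/k\}.$$
Let $\rho(\sigma)$ be the minimum of $r_\sigma$ on $C$ and $\xi(\sigma)$ its minimizer, as in Lemma 2.2. Each function $\sigma\mapsto r_\sigma(y)$ is upper semicontinuous, and hence so is $\rho$.

If $\theta^{n_j}\sigma_0\to\theta\sigma$, then $\theta^{n_j-1}\sigma_0\to\sigma$ and $\lambda_{n_j-1}\to f(\sigma)$. It follows that
$$r_{\theta\sigma}(U_{f(\sigma)}y)\le r_\sigma(y),$$
and so $\rho\circ\theta\le\rho$. The set on which $\rho$ attains its maximum is therefore nonempty, closed and mapped into itself by $\theta^{-1}$. Thus $\rho$ is constant, and uniqueness of the minimizer gives (3.4). For $\eta>0$ and $\sigma'$ near $\sigma$ we have $r_{\sigma'}(\xi(\sigma))<\rho+\eta$. By Lemma 2.2, $\xi$ is continuous.

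Every orbit of $\theta$ visits each nonempty open set with bounded gaps, so $\{\lambda_n\}$ is uniformly recurrent. Theorem 3.2, with $y_n=\xi(\theta^n\sigma_0)$, gives $x_n-y_n\rightharpoonup v$ for some $v$. By Lemma 3.3, $\xi+v$ takes values in $C$ and also satisfies (3.4). This is the required mapping. $\square$

We turn to stationary coefficients. Let $\theta$ now be an invertible ergodic measure preserving transformation of $(\Omega,\mathcal F,\mathbb P)$, and let $\lambda_n=\lambda_0\circ\theta^n$ for $n\in\mathbb Z$. We then call $\{\lambda_n\}$ *stationary and ergodic*. We always realize i.i.d. sequences in this form, using the shift of $\Lambda^{\mathbb Z}$.

A *stationary orbit* is a sequence $z_n=z_0\circ\theta^n$, with $z_0:\Omega\to C$ strongly measurable, such that $z_{n+1}=U_{\lambda_n}z_n$ almost surely. We shall assume that the orbit starting at a given $x_1\in C$ satisfies
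$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb P(\|x_n-x_1\|\le R)>0\qquad\text{for some }R. \tag{3.5}$$
This holds, in particular, if $\{x_n\}$ is bounded with positive probability.

**Lemma 3.5.** *If $\{\lambda_n\}$ is stationary and ergodic and (3.5) holds, then there is a stationary orbit such that $z_0$ is a measurable function of $\lambda_{-1},\lambda_{-2},\dots$.*

*Proof.* We may assume that $C$ is separable. Put $g_0=x_1$ and $g_n=U_{\lambda_{-1}}\cdots U_{\lambda_{-n}}x_1$, so that $g_n$ has the law of $x_{n+1}$. By (3.5), the functions
$$\phi_N=\frac1N\sum_{n=0}^{N-1}\mathbf 1_{\{\|g_n-x_1\|\le R\}}$$
have a nonzero weak cluster point in $L^2(\mathbb P)$. By Mazur's lemma, it is the almost sure limit, as $k\to\infty$, of convex combinations of $\{\phi_N:N\ge k\}$. Write these as $\sum_nc_{k,n}\mathbf 1_{\{\|g_n-x_1\|\le R\}}$. Then $c_{k,n}\ge0$, $\sum_nc_{k,n}=1$ and $\sum_n|c_{k,n+1}-c_{k,n}|\le1/k$.

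For a set $M$ of nonnegative integers put $\nu(M)=\liminf_k\sum_{n\in M}c_{k,n}$. The set function $\nu$ is monotone, superadditive on disjoint sets, invariant under translation and bounded by $1$. For some $\eta>0$ the event
$$H=\big\{\omega:\nu\{n:\|g_n(\omega)-x_1\|\le R\}\ge\eta\big\}$$
has positive probability. By ergodicity, $M(\omega)=\{m\ge1:\theta^{-m}\omega\in H\}$ is almost surely infinite.

Nonexpansiveness gives $\|g_{n+m}(\omega)-g_m(\omega)\|\le\|g_n(\theta^{-m}\omega)-x_1\|$. Hence
$$\nu\{n:\|g_n(\omega)-g_m(\omega)\|\le R\}\ge\eta\qquad(m\in M(\omega)).$$
By superadditivity, the set $\{g_m(\omega):m\in M(\omega)\}$ contains at most $1/\eta$ points with mutual distances greater than $2R$. So it is bounded.

Let $\rho(\omega)$ and $z_0(\omega)$ be the minimum and the minimizer on $C$ of
$$r_\omega(y)=\limsup_{m\to\infty,\ m\in M(\omega)}\|g_m(\omega)-y\|.$$
Both are measurable functions of $\lambda_{-1},\lambda_{-2},\dots$. Indeed, fix a dense sequence in $C$. Then $\rho$ is the infimum of $r_\omega$ along it, and by Lemma 2.2 its first term with $r_\omega<\rho+1/k$ tends to $z_0$ as $k\to\infty$.

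We have $g_{m+1}(\theta\omega)=U_{\lambda_0(\omega)}g_m(\omega)$ and $M(\theta\omega)\setminus\{1\}=M(\omega)+1$. Therefore $r_{\theta\omega}(U_{\lambda_0(\omega)}y)\le r_\omega(y)$, and $\rho\circ\theta\le\rho$. Since $\rho\circ\theta$ and $\rho$ have the same law, they agree almost surely. Uniqueness of the minimizer gives $z_0\circ\theta=U_{\lambda_0}z_0$ almost surely. $\square$

By (3.1), stationarity and ergodicity, any two stationary orbits differ by a deterministic constant vector; compare [10, Section 3.7] for Euclidean spaces. We fix $\{z_n\}$ as in Lemma 3.5 and put
$$K=\{w\in E:\{z_n+w\}\text{ is a stationary orbit}\}.$$

**Theorem 3.6.** *Let $\{\lambda_n\}$ be stationary and ergodic, and let the orbit $\{x_n\}$ starting at $x_1\in C$ satisfy (3.5). Then there is a random vector $v$, almost surely in $K$, for which the following hold:*

(i) *Almost surely, $x_n-z_n\rightharpoonup v$ along a random set of integers of density one. Also, $\varphi(x_n-z_n)\to\varphi(v)$ in probability for every $\varphi\in E^*$.*

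(ii) *If $\{\lambda_n\}_{n\ge1}$ is uniformly recurrent and $\{x_n\}$ is almost surely bounded, then $x_n-z_n\rightharpoonup v$ almost surely.*

(iii) *If the $\lambda_n$ are i.i.d., then the Markov chain (2.2) has an invariant probability measure $\pi$ such that, for all $\varphi_1,\dots,\varphi_d\in E^*$, the law of $(\varphi_1(x_n),\dots,\varphi_d(x_n))$ converges to the corresponding image of $\pi$.*

*Proof.* We may assume that $E$ is separable. Put $u_n=x_n-z_n$.

(i) For a basic set $G\subset\Lambda^m$ and $k\in\mathbb N$, consider the event
$$A=\{\lambda[1,m]\in G,\ \|z_1\|\le k\}.$$
Suppose that $\mathbb P(A)>0$, and put $\Delta_n=D_R(G,u_n)$ with $R=k+\lceil\|u_1\|\rceil$. By (3.2), $\Delta_n\le\varepsilon_n(L+m)$ whenever $\theta^{n-1}\omega\in\bigcup_{l=0}^L\theta^{-l}A$. By ergodicity, the probability of this union tends to $1$ as $L\to\infty$. Hence $\Delta_n\to0$ in probability. By Birkhoff's theorem, almost surely $\Delta_n\to0$ in density as well.

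Enumerate the countably many sequences obtained in this way as $\{\Delta_n^i\}$, and put
$$\Gamma_n=\sum_i2^{-i}\min\{1,\Delta_n^i\}.$$
Then $\Gamma_n\to0$ in probability, and almost surely along a set $\mathcal N(\omega)$ of density one.

Almost every $\omega$ lies in none of the events $A$ of probability zero. For such an $\omega$, fixing $k\ge\|z_1(\omega)\|$ shows that Theorem 3.1 applies to every sequence $n_j\to\infty$ with $\Gamma_{n_j}(\omega)\to0$. Two such sequences can be interlaced, so they give the same weak limit $v(\omega)$.

In particular, $u_n\rightharpoonup v$ along $\mathcal N$. Thus $v$ is the weak limit of the Cesàro means of $\{u_n\}$, and it is measurable. Every deterministic subsequence has a further subsequence along which $\Gamma_n\to0$, and hence $u_n\rightharpoonup v$, almost surely. This gives the convergence in probability.

To see that $v\in K$, let $Z\subset\Lambda\times C$ be the support of the law of $(\lambda_0,z_0)$. Almost surely, $(\lambda_n,z_n)$ visits every open set meeting $Z$ with positive lower density, and hence infinitely often along $\mathcal N$. By Lemma 3.3, $z+v\in C$ and $U_\lambda(z+v)=U_\lambda z+v$ for all $(\lambda,z)\in Z$. So $v\in K$.

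(ii) By the last assertion of Theorem 3.2, $\{u_n\}$ converges weakly almost surely. Its limit is $v$ by (i).

(iii) Here $z_0$ is independent of $\lambda_0$, so the law of $z_0+w$ is invariant for every $w\in K$. The convolution $\pi$ of the laws of $z_0$ and $v$ is a mixture of these laws, and is therefore invariant. Since the shift is mixing, the law of $(z_n,v)$ converges to the product of the laws of $z_0$ and $v$. Thus the law of $z_n+v$ converges to $\pi$, and (i) completes the proof. $\square$

For a pair of nonexpansive mappings we obtain the following.

**Theorem 3.7.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space, and let $S,T$ be any nonexpansive mappings of $C$ into itself. Let $\{x_n\}$ be given by (1.1), where $\alpha_n\in[0,b]$ for some $0<b<1$ and $\beta_n\in[0,1]$. Suppose that $\{x_n\}$ is almost surely bounded, as it is when $C$ is bounded. Then the following hold:*

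(i) *If $\{(\alpha_n,\beta_n)\}$ is uniformly recurrent and $\{y_n\}$ is the orbit starting at $y_1\in C$, then $\{x_n-y_n\}$ converges weakly almost surely.*

(ii) *If $\{(\alpha_n,\beta_n)\}$ is deterministic and almost periodic, then (1.1) has an almost periodic orbit $\{z_n\}$ with $x_n-z_n\rightharpoonup0$.*

(iii) *If the pairs $(\alpha_n,\beta_n)$ are i.i.d., then (1.1) has a stationary orbit $\{z_n\}$, and almost surely $x_n-z_n$ converges weakly to a vector $v$ for which $\{z_n+v\}$ is again an orbit.*

*Proof.* The family is admissible by Lemma 2.6. Parts (i) and (iii) follow from Theorems 3.2 and 3.6. An almost periodic sequence has the form $f(\theta^n\sigma_0)$, where $\theta$ is a minimal rotation of a compact metrizable abelian group and $f$ is continuous. Every sequence of this form is almost periodic. So (ii) follows from Theorem 3.4. $\square$

**Remark 3.8.** Theorem 3.1 also recovers [20, Theorem 3.3]. Let $w\in F(S)\cap F(T)$ and $\alpha_n,\beta_n\in[a,b]\subset(0,1)$. The proof of [20, Theorem 3.1] gives $x_n-Sx_n\to0$ and $x_n-Tx_n\to0$. Taking $p=x_n$ and $q=w$ shows that $D_R(G,x_n-w)\to0$ for a fixed large $R$ and every nonempty $G$. So $\{x_n\}$ converges weakly, and the limit is a common fixed point by demiclosedness.

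We close this section by showing that the hypotheses of Theorems 3.2 and 3.6 (ii) are needed, even in a Hilbert space.

**Example 3.9.** Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$ and let $B$ be its closed unit ball. For $j\ge1$ put $N_j=2^j$ and $\vartheta_j=\pi/(2N_j)$. Let $w_{j,0},\dots,w_{j,2N_j}$ be the unit vectors which run, in steps of angle $\vartheta_j$, along the quarter circles from $e_j$ to $e_0$ and from $e_0$ to $e_{j+1}$.

For $1\le i\le2N_j$, let $Q_{j,i}$ be the metric projection onto the closed convex cone generated by $w_{j,i}$ and $\{e_l:l>j\}$. The vector $w_{j,i-1}-(\cos\vartheta_j)w_{j,i}$ is orthogonal to $w_{j,i}$ and has nonpositive inner product with each $e_l$, $l>j$. Hence
$$Q_{j,i}w_{j,i-1}=(\cos\vartheta_j)\,w_{j,i}.$$
Also $r=\prod_j(\cos\vartheta_j)^{2N_j}>0$. Put $k_0=0$ and $k_j=k_{j-1}+2N_j$. Define $Q_0=I$, and $Q_k=Q_{j,k_j-k+1}$ for $k_{j-1}<k\le k_j$.

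Let $J_n$, $n\in\mathbb Z$, be i.i.d. nonnegative integers with $\mathbb P(J_n\ge j)=10^{-j^2}$. Define
$$\kappa_1=0,\quad\kappa_{n+1}=\max\{\kappa_n-1,k_{J_n}\},\qquad\zeta_1=e_1,\quad\zeta_{n+1}=Q_{\kappa_n}\zeta_n.$$
Consider the event that, for every $j\ge1$, the first $n\ge1$ with $J_n\ge j$ satisfies $J_n=j$ and $J_{n+1},\dots,J_{n+2N_j}<j$. Its complement has probability at most
$$\sum_{j\ge1}\big(10^{-2j-1}+2^{j+1}10^{-j^2}\big)<1.$$
On this event, the first use of the $j$th group of projections applies $Q_{j,1},\dots,Q_{j,2N_j}$ in order. This carries a positive multiple of $e_j$ through a multiple of $e_0$ to a multiple of $e_{j+1}$, which then stays fixed until the next group is first used. All these multipliers are at least $r$. So $\{\zeta_n\}$ does not converge weakly.

(a) *Uniform recurrence cannot be replaced by stationarity and ergodicity.* Put $\kappa_n^*=\max_{l\ge0}(k_{J_{n-1-l}}-l)$. Since $\mathbb Ek_{J_0}<\infty$, this is almost surely finite and $\mathbb P(\kappa_1^*=0)>0$. The sequence $\{\kappa_n^*\}$ is stationary and ergodic and satisfies the same recursion as $\{\kappa_n\}$. Moreover, $\kappa_1^*$ is independent of $J_1,J_2,\dots$. Take $C=B$, $U_k=Q_k$ and $\lambda_n=\kappa_n^*$. With positive probability, the difference of the orbits starting at $e_1$ and $0$ does not converge weakly.

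(b) *Boundedness cannot be replaced by (3.5), even for i.i.d. coefficients.* In $\mathbb R\times\ell^2$ put
$$V(2^{k+2},\zeta)=(2^{k+1},Q_k\zeta)\qquad(k\ge0,\ \zeta\in B).$$
Then $\langle Vx-Vy,(x-Vx)-(y-Vy)\rangle\ge0$. For equal values of $k$ this holds because $Q_k$ is a projection. For different values, the first coordinate contributes at least $4$ and the second at least $-4$. By Kirszbraun's theorem applied to $2V-I$, the mapping $V$ extends to a firmly nonexpansive mapping of the whole space.

Let $U_j$ be $V$ followed by the projection $(s,\zeta)\mapsto(\max\{s,2^{k_j+2}\},\zeta)$, and let $\lambda_n=J_n$. This family is admissible. It has the stationary orbit $(2^{\kappa_n^*+2},0)$, so every orbit satisfies (3.5). The orbits starting at $(4,e_1)$ and $(4,0)$ differ by $(0,\zeta_n)$, which with positive probability does not converge weakly.

## 4. Strong convergence theorems

Under compactness, strict convexity is enough and the recurrence need not be uniform. Call a deterministic sequence $\{\lambda_n\}$ *recurrent* if there are $n_j\to\infty$ such that $\lambda_{n_j+i}\to\lambda_{1+i}$ for every $i\ge0$. By Poincaré's theorem, almost every path of a stationary sequence is recurrent.

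**Theorem 4.1.** *Let $C$ be a nonempty compact convex subset of a strictly convex Banach space, let $\{U_\lambda\}$ be an admissible family on $C$, and let $\{\lambda_n\}$ be recurrent. Then $\{x_n-y_n\}$ converges strongly for any two orbits $\{x_n\},\{y_n\}$ of (2.2).*

*Proof.* Take $\{n_j\}$ as in the definition. Passing to a subsequence, we may assume that $x_{n_j}\to p_1$ and $y_{n_j}\to q_1$. Let $\{p_n\},\{q_n\}$ be the orbits starting at these points. By (A1), $x_{n_j+i}\to p_{1+i}$ and $y_{n_j+i}\to q_{1+i}$ for every $i$.

Put $u_n=x_n-y_n$ and $v=p_1-q_1$. Condition (A2) gives $u_{n+1}-u_n\to0$, so $p_n-q_n=v$ for all $n$. By Lemma 2.4,
$$\|u_n-v\|=\|(x_n-y_n)-(p_n-q_n)\|$$
converges. It tends to $0$ along $\{n_j\}$, so $u_n\to v$. $\square$

This yields a counterpart of [20, Theorem 4.3] for mappings which need not have a common fixed point.

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a strictly convex Banach space, and let $S,T$ be nonexpansive mappings of $C$ into itself such that $S(C)\cup T(C)$ is relatively compact. Let $\{(\alpha_n,\beta_n)\}$ be a recurrent sequence in $[0,b]\times[0,1]$, where $0<b<1$. Then $\{x_n-y_n\}$ converges strongly for any two orbits $\{x_n\},\{y_n\}$ of (1.1).*

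*Proof.* By Mazur's theorem, the closed convex hull of $S(C)\cup T(C)\cup\{x_1,y_1\}$ is compact. It is invariant under $S$ and $T$. Apply Lemma 2.6 and Theorem 4.1 on this set. $\square$

Finally, recurrence cannot be omitted from Theorems 3.7 (i) and 4.2, even if the coefficients converge monotonically and stay in a compact subinterval of $(0,1)$.

**Example 4.3.** In the Euclidean space $\mathbb R\times\mathbb C$ let $C=[0,1]\times\{\zeta:|\zeta|\le1\}$. For $s\in[0,1]$ put $t=s-\frac12$ and $g(s)=1+\frac18(it^3-t^4)$. Then
$$|g(s)|^2+|g'(s)|^2=1-\frac{t^4}{64}\,(7-17t^2-t^4)\le1.$$
Define
$$S(s,\zeta)=(0,g(s)\zeta),\qquad T(s,\zeta)=(1,\zeta).$$
By the Cauchy–Schwarz inequality, the derivative of $S$ has norm at most $1$ on $C$. So $S$ and $T$ are nonexpansive mappings of $C$ into itself, and they have no common fixed point.

Take $\alpha_n=\frac12$ and $\beta_n=\frac12+t_n$, where $t_n=\frac14n^{-1/3}$. The orbit $\{y_n\}$ starting at $(0,0)$ is constant. The orbit starting at $(0,1)$ is $x_n=(0,\zeta_n)$, where
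$$\zeta_{n+1}=\Big(1+\frac{it_n^3-t_n^4}{16}\Big)\zeta_n.$$
Since $\sum t_n^4<\infty$, the moduli $|\zeta_n|$ have a positive limit. Since $\sum t_n^3=\infty$, the arguments increase to infinity, in steps tending to $0$. Hence the cluster points of $\{x_n-y_n\}$ fill a circle.
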